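# The Exact Space–Error Tradeoff for Sampling the Shapley Value and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for the Shapley value and other semi-values reduce their error by learning about the utility function as they run, and what they learn occupies space. We determine the exact exchange rate. Consider all algorithms that see $T$ random coalitions of adaptively chosen sizes and retain $M$ bits between queries. Suppose that, on each coalition size, the utility function is within $\rho_j$ of a polynomial of degree $j$, for $1\le j\le d$. For the Shapley value of $n$ players, from linear space upward and for large query budgets, the minimax mean squared error is

$$
(1+o(1))\,\frac{\pi^2n}{T}\Big[\rho_d^2+\sum_{j=2}^d(\rho_{j-1}^2-\rho_j^2)\,4^{-M/\binom nj}\Big].
$$

The same law holds for all commonly used semi-values, with $\pi^2$ replaced by an explicit constant. Thus each bit stored per interaction divides the contribution of that interaction order by four, and no biased or nonlinear algorithm does better. In particular, a simple linear-space algorithm is optimal among all algorithms with $o(n^2)$ bits. On the other hand, the restriction to linear space can cost an arbitrarily large polynomial factor in error.

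## 1 Introduction

Semi-values are a standard way to attribute the behavior of a model to its features or training data. Given a utility function $U:2^{[n]}\to\mathbb R$ and a probability measure $\mu$ on $[0,1]$, player $i$ receives

$$
\phi_i(U)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|+1}\,[U(S\cup\{i\})-U(S)],\qquad p_s=\int_0^1x^{s-1}(1-x)^{n-s}\,\mathrm d\mu(x).
$$

The uniform $\mu$ gives the Shapley value. The sum is too long to evaluate, so it is approximated from random coalitions, and an estimate is judged by its mean squared error (MSE) $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2$.

Li, Yu and Low (2026) asked whether the MSE can be provably minimized in $\Theta(n)$ space. Their algorithm, Adalina, learns the best constant control variate. Its MSE is about $nD^*\operatorname{Var}(U)/T$, where $D^*$ depends only on the semi-value. They also observed that a constant control variate leaves room for improvement. Other recent methods spend more space to fit trees, polynomials or general surrogates (Witter et al., 2025; Fumagalli et al., 2026a,b; Liu et al., 2026).

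Each of these analyses concerns a chosen family of estimators. None says what a space budget permits. An algorithm need not keep a surrogate at all: it could learn different interactions at different times, store samples until it can interpret them, or balance new samples against old ones. This leaves the following question.

> *What is the smallest MSE that any sampling algorithm can attain with $M$ bits of space?*

**Our theoretical contributions.** We answer this question with the sharp constant (Corollary 6). The minimax MSE is $(1+o(1))nD^*\Sigma_\rho(M)/T$, where $\Sigma_\rho(M)$ is the bracket in the abstract. The factor $4^{-M/\binom nj}$ is the distortion–rate function of a Gaussian source with $\binom nj$ coordinates (Shannon, 1959). In the minimax sense, therefore, the best use of space is to hold a compressed control variate. We also obtain the following.

- Every budget between linear space and $o(n^2)$ bits gives the same MSE. Only the part of $U$ that is additive on each coalition size can be removed.
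- Interactions of order $j$ can be exploited only with $\Omega(n^j)$ bits, even if $2^{o(n)}$ queries are available.
- For every $d\ge2$, there is a class of utility functions on which linear space loses a factor $n^{d/4-o(1)}$ in MSE (Theorem 7).

Memory lower bounds are known for parity learning (Raz, 2016), correlation detection (Dagan and Shamir, 2018), noiseless regression (Sharan et al., 2019; OpenAI, 2026), nonparametric regression (Quan and Lin, 2022) and mean estimation (Wu et al., 2026). A distortion–rate term also appears when the estimate itself is quantized (Zhu and Lafferty, 2014). In our problem the answer fits in memory, and so do many samples. The space is needed for a nuisance that never appears in the output.

**Our algorithmic contributions.** Algorithm 1 attains the law without knowing $\rho$, and its guarantee adapts to each utility function. In linear space it takes $O(n)$ operations per query.

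Throughout, $n\to\infty$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. Constants $C$ do not depend on $n$, $M$, $T$ or the algorithm. All proofs are in Appendix A.

## 2 A Fisher Information Inequality

Our main tool says that random interactions still act as Gaussian noise after $M$ bits about them have been revealed.

Write $\mathbb E_s$ for the average over coalitions of size $s$, and let $\|f\|_s^2=\mathbb E_sf^2$. For $|S|=s\in[n-1]$ and $t=s/n$, put

$$
\zeta_i(S)=\frac{\mathbb 1\{i\in S\}-t}{\sqrt{t(1-t)}},\qquad \zeta_A=\prod_{i\in A}\zeta_i .
$$

Then $\sum_i\zeta_i=0$ and $\|\boldsymbol\zeta\|^2=n$.

Fix $d\ge2$, $\gamma\in(0,\frac14)$ and $\sigma_2,\dots,\sigma_d\ge0$ with $\sum_j\sigma_j^2\le1$. Let $\gamma n\le s\le n/2$, and let $Q\subseteq[n]$ have at least $n-2n/\log n$ elements. For an array $c=(c_A)$ indexed by the sets $A\subseteq Q$ with $2\le|A|\le d$, define $V_c=\sum_Ac_A\zeta_A$. Let $\mathsf G$ be the law under which the entries are independent and $c_A\sim N\big(0,\sigma_{|A|}^2/\binom n{|A|}\big)$.

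We call $Z$ an *$(M,L)$-summary* of a random array $c$ if two conditions hold.

1. The law of $c$ has density at most $n^{2d}$ with respect to $\mathsf G$.
2. For some probability measure $\nu$, the law of $(c,Z)$ has density at most $2^Me^{\Lambda}$ with respect to $\mathsf G\otimes\nu$, where $\Lambda=\Lambda(c,Z)\ge0$ and $\mathbb E\Lambda\le L$.

For example, every $M$-bit message about $c\sim\mathsf G$ is an $(M,0)$-summary.

Draw a uniform coalition $S$ of size $s$ and $\xi\sim N(0,1)$, independently of each other and of $(c,Z)$. For $0<\eta\le1$, set

$$
y=V_c(S)+\eta\xi,\qquad J=\eta^{-2}\,\mathbb E\big[\mathbb E[\xi\mid Z,S,y]^2\big].
$$

This is the mean Fisher information for a shift of $y$, given $Z$ and $S$.

**Theorem 1.** *Let $Z$ be an $(M,L)$-summary.*

*(a) If $M\ge n$, $L=o(M)$ and $\eta\to\eta_0>0$, then*

$$
J\le\Big(\eta_0^2+\sum_{j=2}^d\sigma_j^2\,4^{-M/\binom nj}\Big)^{-1}+o(1).
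$$

*(b) If $\sigma_d>0$ and all other $\sigma_j$ vanish, then $J\le C+C\sqrt n\,(M+L)/(\eta^2n^d)$.*

Part (a) holds along every sequence of choices of $s$, $Q$ and $(c,Z)$, so its error term is uniform in them. Distortion–rate theory alone does not give it, because a distribution with large variance can still have large Fisher information. We also show that the unexplained part of $V_c(S)$ is nearly Gaussian.

## 3 Our Framework for Space-Bounded Approximation

**Semi-values.** Let $m_s=\binom{n-1}{s-1}p_s$. Grouping coalitions by size, as in Li et al. (2026), gives

$$
\boldsymbol\phi(U)=\big(m_nU([n])-m_1U(\emptyset)\big)\mathbf 1+\sum_{s=1}^{n-1}\mathbb E_s[U\mathbf w_s],\qquad \mathbf w_s=(m_s-m_{s+1})\mathbf 1+\beta_s\boldsymbol\zeta, \tag{1}
$$

where $\beta_s=m_s\sqrt{(1-t)/t}+m_{s+1}\sqrt{t/(1-t)}$. We have $\|\mathbf w_s\|^2=na_s^2$ with $a_s^2=m_s^2/t+m_{s+1}^2/(1-t)$. Their constant and their size distribution are

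$$
D^*=\Big(\sum_sa_s\Big)^2,\qquad q_s^*=a_s/\sqrt{D^*}.
$$

We fix $\mu$ and assume that $K:=\int(x(1-x))^{-1/2}\,\mathrm d\mu(x)$ is finite. This covers the Shapley value ($K=\pi$), the Banzhaf value ($K=2$), all weighted Banzhaf values, and Beta Shapley values with both parameters above $\frac12$. Let $I=\{s:\gamma n\le s<n/2\}$.

**Lemma 2.** *We have $\lim_{\gamma\to0}\liminf_n\sum_{s\in I}(\beta_s+\beta_{n-s})=K$ and $D^*\to K^2$.*

**Algorithms.** An *$(M,T)$-algorithm* has states $W_0,\dots,W_T\in\{0,1\}^M$, with $W_0$ fixed. At step $r$ it does the following.

1. It chooses a size using $W_{r-1}$.
2. It receives a fresh uniform coalition $S_r$ of that size, together with $U(S_r)$.
3. It computes $W_r$ from $(W_{r-1},S_r,U(S_r))$.

The output is computed from $W_T$. All rules may be randomized, may depend on $r$, and may use unlimited computation. Only the retained bits are charged.

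**Utility functions.** Let $\rho_j(U,s)$ be the distance in $\|\cdot\|_s$ from $U$ to the polynomials of degree at most $j$ in the membership indicators. The best polynomial may depend on $s$. We call $U$ *normalized* if $\|U\|_s\le1$ for all $s$ and $\|U\|_\infty\le n$. The second condition serves only to bound word lengths.

For $1\ge\rho_1\ge\dots\ge\rho_d>0$, let $\mathcal U_\rho$ consist of the normalized $U$ with $\rho_j(U,s)\le\rho_j$ for all $j$ and $s$. Define

$$
\mathcal R_\rho(M,T)=\inf_{(M,T)\text{-algorithms}}\ \sup_{U\in\mathcal U_\rho}\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi(U)\|^2,
$$

$$
\Sigma_\rho(M)=\rho_d^2+\sum_{j=2}^d(\rho_{j-1}^2-\rho_j^2)\,4^{-M/\binom nj}.
$$

**Theorem 3.** *Fix $\rho$. If $M\ge n$, $T\ge M\log^2n$ and $\log T=o(n)$, then*

$$
\mathcal R_\rho(M,T)\ge(1-o(1))\,\frac{nD^*}{T}\,\Sigma_\rho(M).
$$

*This remains true if every query also returns $U([n]\setminus S_r)$ for free.*

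The proof hides a small additive signal behind random interactions, using the following *noisy model*. Split the players into $\lfloor\log n\rfloor$ groups of nearly equal size. Let $\mathcal L\subset\mathbb R^n$ be the space of vectors that sum to zero on every group. For each $s\in I$, draw an independent array $c^{(s)}\sim\mathsf G$ with $Q=[n]$, and write $\mathbf c=(c^{(s)})_s$. For a parameter $\boldsymbol\theta\in\mathcal L$, a query of size $s\in I$ returns

$$
\langle\boldsymbol\theta,\boldsymbol\zeta(S)\rangle+V_{c^{(s)}}(S)+\eta\xi, \tag{2}
$$

with a fresh $\xi\sim N(0,1)$. Other sizes return zero. Define

$$
\mathcal J(\boldsymbol\theta)=\mathbb E\|\nabla_{\boldsymbol\theta}\log\mathbb P(W_T\mid\boldsymbol\theta,\mathbf c)\|^2,
$$

where the gradient is taken in $\mathcal L$.

**Lemma 4.** *Let $k\ge1$ be an integer, $n^{-d}\le\eta\le1$ and $n^{-d}\le\epsilon\le\frac12$. Let $J^*$ be the supremum of $J$, at noise level $\eta\sqrt{1-\epsilon}$, over all $s$, $Q$ and $(M,Ck\log n)$-summaries. For large $n$, every $(M,T)$-algorithm and every $\boldsymbol\theta$ satisfy*

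$$
\mathcal J(\boldsymbol\theta)\le(T+k)\,n\Big[(1+n^{-1/4})J^*+\frac C{\eta^2}\Big(\epsilon+\frac{M\log n}{\epsilon kn}\Big)\Big].
$$

Since $\mathcal J$ conditions on $\mathbf c$, the lemma says that even revealing every interaction at the end does not undo the loss. The algorithm has forgotten the coalitions to which a correction would apply.

Bounding the Fisher information of a short message and then applying the van Trees inequality is the method of Barnes et al. (2020). Applied directly to (2), their bound gives order $n/\eta^2$ per query and does not see the interactions. We use their argument for one remainder term.

**Paired and stratified sampling.** Theorem 3 covers arbitrary size distributions, adaptive allocation across sizes, and pairing with complements. It therefore applies to Adalina and to the estimators that Li et al. (2026) place in their framework. It also applies to biased estimators such as OFA (Li and Yu, 2024).

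**Surrogate-adjusted approaches.** Liu et al. (2026) express the leading MSE of many estimators through a working surrogate, and optimize it within a given class. Theorem 3 assumes no such expansion and bounds what every surrogate class can achieve with $M$ bits.

**Designed coalitions.** Deterministic designs, such as those of Uribarri and Matakos (2026), are outside our model. So are permutation sampling and algorithms that regenerate past coalitions from a seed.

## 4 Our Adaptive Algorithm and the Exact Tradeoff

We process one size at a time, so only one control variate is ever stored. We learn it in small batches and compress each batch before starting the next.

Write $N_j=\binom nj$. On coalitions of size $s$, let $\mathcal H_j$ be the space of polynomials of degree at most $j$ that are orthogonal to all lower degrees. Then $\dim\mathcal H_j\le N_j$. Fix an orthonormal basis of each $\mathcal H_j$.

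Let $j^*$ be the least $j\in\{2,\dots,d\}$ with $N_j\log^2n>M$, and let $j^*=d+1$ if there is none. If $j^*\le d$, put

$$
B=C_1\Big(n\log T+\frac{N_{j^*}}{\log n}\Big),\qquad R=\frac{\max\{M-B,0\}}{N_{j^*}},
$$

where $C_1$ is a large constant. Otherwise put $R=0$.

To *estimate a batch* of basis functions $e_l$ means to average $Ue_l$ over $N=\min\{\lfloor T/(n\log^3n)\rfloor,n^{2d}\}$ fresh queries shared by the batch. For compression we use the theorem of Rogers (1963): the unit ball of $\mathbb R^p$ can be covered by $Cp^32^{Rp}$ balls of radius $2^{-R}$.

> **Algorithm 1.** Initialize $\hat{\boldsymbol\phi}=(m_nU([n])-m_1U(\emptyset))\mathbf 1$. For $s=1,\dots,n-1$:
>
> 1. Estimate all coefficients of orders below $j^*$ as one batch, and store them.
> 2. If $R>0$, split the basis of $\mathcal H_{j^*}$ evenly into $\lceil\log^2n\rceil$ batches and estimate them in turn. For each estimated vector, keep only its norm $\lambda$, rounded up to a multiple of $n^{-d}$, and the index of the nearest center in the cover scaled by $\lambda$.
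> 3. Let $g_s$ be the polynomial with the stored coefficients. Take $T_s=\lceil q_s^*T(1-3/\log n)\rceil$ fresh queries of size $s$ and update
> $$\hat{\boldsymbol\phi}\leftarrow\hat{\boldsymbol\phi}+\mathbb E_s[g_s\mathbf w_s]+\frac1{T_s}\sum_r(U-g_s)(S_r)\,\mathbf w_s(S_r).$$
> 4. Erase $g_s$.

**Theorem 5.** *There is a constant $C_0$ with the following property. Suppose that*

$$
C_0\,n\log T\le M\le\frac{T}{n\log^5n},\qquad \log T=o(n). \tag{3}
$$

*Then Algorithm 1 is an $(M,T)$-algorithm and, uniformly over normalized $U$,*

$$
\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\frac{nD^*}T\Big[\sum_sq_s^*\,\Sigma_{\rho(U,s)}(M)+o(1)\Big].
$$

The weights $4^{-M/N_j}$ increase with $j\le d$. Summation by parts therefore shows that $\Sigma_\rho(M)$ is nondecreasing in every $\rho_j$. Combining Theorems 3 and 5 gives our main result.

**Corollary 6 (Exact tradeoff).** *For fixed $\rho$, and under (3),*

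$$
\mathcal R_\rho(M,T)=(1+o(1))\,\frac{K^2n}{T}\Big[\rho_d^2+\sum_{j=2}^d(\rho_{j-1}^2-\rho_j^2)\,4^{-M/\binom nj}\Big].
$$

**Linear space.** For $M=o(n^2)$ the bracket tends to $\rho_1^2$, and it suffices to learn orders zero and one. Let $\hat u$ and $\hat{\mathbf v}$ be the batch averages of $U$ and $U\boldsymbol\zeta$. Then

$$
g_s=\hat u+\tfrac{n-1}n\langle\hat{\mathbf v},\boldsymbol\zeta\rangle,\qquad \mathbb E_s[g_s\mathbf w_s]=(m_s-m_{s+1})\hat u\mathbf 1+\beta_s\hat{\mathbf v}.
$$

This version uses $O(n)$ words and $O(n)$ operations per query. It replaces the total variance in Adalina's leading term by $\sum_sq_s^*\rho_1(U,s)^2$, which is never larger. By Corollary 6, any further minimax improvement requires quadratic space.

The improvement available with more space can be polynomially large.

**Theorem 7.** *Let $\rho_1=\dots=\rho_{d-1}=1$, $\rho_d^2=n^{-d/4}$ and $n^{2d}\le T\le n^{O(1)}$. Then*

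$$
\mathcal R_\rho(M,T)\ge\frac{n^{1-o(1)}}T\quad\text{if }M\le n^{1+o(1)},\qquad
\mathcal R_\rho(M,T)\le\frac{Cn^{1-d/4}}T\quad\text{if }M\ge\tbinom nd\log^2n.
$$

## 5 Conclusion

For algorithms that see each random coalition once, the minimax MSE of semi-value approximation is the Monte Carlo rate multiplied by a distortion–rate function. This determines what linear space can achieve and what additional space buys.

Three questions remain open. Our lower bound needs $\rho_d>0$, so it does not treat utility functions of exactly low degree. Our matching upper bound needs $T\ge nM\log^5n$, because it learns every size separately. Finally, the compression in Step 2 is not computationally efficient, although the linear-space version does not use it.

## A Proofs

For $\gamma n\le s\le n/2$ and every array $b$, we have

$$
\gamma\le\zeta_i^2\le\gamma^{-1},\qquad \sum_{|A|=j}\zeta_A^2\le N_j,\qquad \|V_b\|_s^2\le C\sqrt n\,\|b\|^2. \tag{4}
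$$

The second bound is Maclaurin's inequality. For the third, keep $t=s/n$ fixed. The $\zeta_A$ are then orthonormal under the product Bernoulli$(t)$ measure, which gives size $s$ probability at least $1/(C\sqrt n)$.

Since $N_j=\Omega(n^2)$ for $j\ge2$, it follows that $\|c\|$ and $\|V_c\|_s$ are $O(n^{-3/4})$-Lipschitz functions of the standard Gaussians that generate $\mathsf G$.

### A.1 Proof of Theorem 1

**Step 1: regularity of $c$.** By Gaussian concentration and condition 1, any 1-Lipschitz function $f$ of those standard Gaussians satisfies

$$
\mathbb E|f-\mathbb E_{\mathsf G}f|^p\le C_p(\log n)^{p/2}. \tag{5}
$$

Hence $\mathbb E\|V_c\|_s^2=O(1)$, $\mathbb E\|c\|^4=O(1)$ and $\operatorname{Var}\|c\|^2\to0$. A seminorm $f$ has Lipschitz constant at most $(\mathbb E_{\mathsf G}f^2)^{1/2}$, so (5) also gives $\mathbb Ef^2\le C\log n\cdot\mathbb E_{\mathsf G}f^2$. We apply this to two seminorms.

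First, view $(b_A)_{|A|=j}$ as a symmetric tensor that vanishes on diagonals. Let $\|b\|_*$ be the largest operator norm of its $n^r\times n^{j-r}$ flattenings, over $1\le r<j\le d$. Under $\mathsf G$, a flattening is a sum of $j!$ matrices. Each has independent centered Gaussian entries of variance $O(n^{-j})$, and at most $n^{j-1}$ rows and columns. Thus $\mathbb E_{\mathsf G}\|c\|_*^2=O(1/n)$.

Second, couple $S$ to a product Bernoulli$(t)$ set $\tilde S$ by adding or deleting random players, so that $\mathbb E|S\triangle\tilde S|\le\sqrt n$. Keeping $t$ fixed in $\zeta_i$, put $\|b\|_\circ^2=\mathbb E(V_b(S)-V_b(\tilde S))^2$. At most $dN_j|S\triangle\tilde S|/n$ monomials of degree $j$ change, so $\mathbb E_{\mathsf G}\|c\|_\circ^2=O(n^{-1/2})$. Consequently,

$$
\mathbb E\|c\|_*^2+\mathbb E\|c\|_\circ^2\to0. \tag{6}
$$

We prove (a) in Steps 2–5.

**Step 2: removing large posterior correlations.** Following Eldan (2020) and El Alaoui and Montanari (2022), append to $Z$ the observation $\sqrt\lambda\,c+\mathbf g$, where $\mathbf g$ is an independent standard Gaussian array. This can only increase $J$.

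Let $\Gamma_\lambda$ be the conditional covariance of $c$ given the enlarged $Z$. The Gaussian channel satisfies

$$
\frac{\mathrm d}{\mathrm d\lambda}\mathbb E\operatorname{tr}\Gamma_\lambda=-\mathbb E\|\Gamma_\lambda\|_F^2
$$

(Payaró and Palomar, 2009). So we can fix $\lambda\le\sqrt n$ with $\mathbb E\|\Gamma_\lambda\|_F^2\le\mathbb E\|c\|^2/\sqrt n\to0$.

Extend $\nu$ by a standard Gaussian factor. The density in condition 2 is multiplied by $\exp(\sqrt\lambda\langle c,\mathbf g\rangle+\lambda\|c\|^2/2)=e^{O_P(\sqrt n)}$. Since $M\ge n$ and $L=o(M)$, that density is at most

$$
2^Me^{o_P(M)}. \tag{7}
$$

Write $\Gamma=\Gamma_\lambda$, $\tau=\operatorname{tr}\Gamma$ and $\bar c=\mathbb E[c\mid Z]$. Let $c'$ be a conditionally independent copy of $c$ given $Z$. We have

$$
\|c-\bar c\|^2-\tau=\big(\|c\|^2-\mathbb E[\|c\|^2\mid Z]\big)-2\langle\bar c,c-\bar c\rangle .
$$

The first term vanishes in $L^2$ by Step 1. So does the second, because $\mathbb E\,\bar c^{\mathsf T}\Gamma\bar c\le(\mathbb E\|c\|^4\,\mathbb E\|\Gamma\|_F^2)^{1/2}$. Moreover, $\mathbb E\langle c-\bar c,c'-\bar c\rangle^2=\mathbb E\|\Gamma\|_F^2\to0$. Therefore

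$$
\|c-\bar c\|^2=\tau+o_P(1),\qquad\|c-c'\|^2=2\tau+o_P(1). \tag{8}
$$

**Step 3: the remaining variance.** We claim that

$$
\tau\ge\sum_j\sigma_j^24^{-M/N_j}-o_P(1). \tag{9}
$$

Pass to a subsequence on which every $M/N_j$ converges in $[0,\infty]$. Only orders with $\sigma_j>0$ and a finite limit $R_j$ need an argument.

For such an order, let $v$ be the degree-$j$ part of $c$, scaled to be standard under $\mathsf G$. Its dimension is $p=\binom{|Q|}j\sim N_j$. Fix $\delta\in(0,1)$ and consider the event

$$
\|v\|^2\ge(1-\delta)p,\qquad\|v-\mathbb E[v\mid Z]\|^2\le e^{-4\delta}4^{-R_j}p.
$$

On this event the Gaussian density of $v$ is at most $(2\pi)^{-p/2}e^{-(1-\delta)p/2}$. A ball of radius $r\sqrt p$ has volume at most $(2\pi er^2)^{p/2}$. The event therefore has $\mathsf G\otimes\nu$-measure at most $2^{-R_jp}e^{-3\delta p/2}$.

By (7), the density of the true law is at most $2^{R_jp}e^{\delta p}$ with probability $1-o(1)$. So the event has true probability $o(1)$. Its first condition holds with probability $1-o(1)$ by (5), so its second condition fails with probability $1-o(1)$. Rescale, sum over $j$, let $\delta\to0$, and use (8). This proves (9).

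**Step 4: Gaussian shape.** If deterministic arrays satisfy $\|b\|=O(1)$ and $\|b\|_*+\|b\|_\circ\to0$, then for every real $\omega$,

$$
\mathbb E_se^{\mathrm i\omega V_b}-e^{-\omega^2\|b\|^2/2}\to0. \tag{10}
$$

To see this, first replace $S$ by $\tilde S$, at cost at most $|\omega|\|b\|_\circ$. Then apply two published results.

- For multilinear polynomials of bounded degree and variance in independent, uniformly bounded, standardized variables, replacing the variables by Gaussians changes the characteristic function by $o(1)$ if all influences tend to zero uniformly (Mossel et al., 2010). Here the influences are $\sum_{A\ni i}b_A^2\le d\|b\|_*^2$.
- Homogeneous multilinear Gaussian polynomials of distinct fixed degrees and bounded variances are asymptotically independent and normal if every flattening $F$ satisfies $\|FF^{\mathsf T}\|_F\to0$ (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Here $\|FF^{\mathsf T}\|_F\le C\|b\|_*\|b\|$.

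This proves (10). By (6) and Jensen's inequality, its hypotheses hold in probability for $b=c-\bar c$ and for $b=c-c'$. Both arrays are independent of $S$.

We now use the two-copy argument familiar from the theory of typical projections (Sudakov, 1978). Let $\Delta=V_{c-\bar c}(S)$ and $\chi(\omega)=\mathbb E[e^{\mathrm i\omega\Delta}\mid Z,S]$. By (8) and (10),

$$
\mathbb E|\chi(\omega)|^2=\mathbb Ee^{\mathrm i\omega V_{c-c'}(S)}=\mathbb Ee^{-\omega^2\tau}+o(1),\qquad
\mathbb E\big[\chi(\omega)e^{-\omega^2\tau/2}\big]=\mathbb Ee^{-\omega^2\tau}+o(1).
$$

Hence $\mathbb E|\chi(\omega)-e^{-\omega^2\tau/2}|^2\to0$.

**Step 5: Fisher information.** Let $f$ be the density of $Y=\Delta+\eta\xi$ given $(Z,S)$, and let $f_0$ be the density of $N(0,\tau+\eta^2)$. Fourier inversion and dominated convergence give

$$
\mathbb E\big[\|f-f_0\|_\infty+\|f'-f_0'\|_\infty\big]\le\int(1+|\omega|)\,\mathbb E|\chi(\omega)-e^{-\omega^2\tau/2}|\,e^{-\eta^2\omega^2/2}\,\mathrm d\omega\to0.
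$$

Put $\psi=\mathbb E[\xi\mid Z,S,y]/\eta=-f'(Y)/f(Y)$. Since $Y$ and $\tau$ are tight, $\psi-Y/(\tau+\eta^2)\to0$ in probability. This difference is bounded in $L^2$, so it tends to zero in $L^{4/3}$. By Hölder's inequality,

$$
J=\frac{\mathbb E[\psi\xi]}\eta=\frac1\eta\,\mathbb E\frac{Y\xi}{\tau+\eta^2}+o(1)=\mathbb E\frac1{\tau+\eta^2}+o(1).
$$

Together with (9), this proves (a).

**Proof of (b).** Let $v$ be $c$ scaled to be standard under $\mathsf G$. By (4), $V_c(S)=\alpha_S\langle v,e_S\rangle$, where $1/C\le\alpha_S\le1$, the $e_S$ are unit vectors, and $\mathbb E_se_Se_S^{\mathsf T}\preceq\kappa\,\mathrm{Id}$ with $\kappa=C\sqrt n/n^d$.

For such vectors, the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009) states that every law of $v$ satisfies

$$
\mathbb E_s\,\mathrm{KL}\big(\langle v,e_S\rangle\,\|\,N(0,1)\big)\le\kappa\,\mathrm{KL}\big(v\,\|\,N(0,\mathrm{Id})\big).
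$$

Apply it given $Z$. By condition 2, the right side has mean at most $\kappa(M+L)$. By the chain rule, $\kappa(M+L)$ also bounds the mean divergence of the law of $\xi$ given $(Z,S,y)$ from its counterpart under $\mathsf G$ with no summary.

That counterpart is Gaussian with mean $\eta y/(\alpha_S^2+\eta^2)$ and variance at most one. Moving the mean of such a Gaussian by $x$ costs divergence at least $x^2/2$. Thus

$$
\mathbb E\Big(\mathbb E[\xi\mid Z,S,y]-\frac{\eta y}{\alpha_S^2+\eta^2}\Big)^2\le2\kappa(M+L).
$$

Since $\mathbb Ey^2=O(1)$ by Step 1, (b) follows. ∎

### A.2 Proof of Lemma 2

Let $b_x(s)$ be the Binomial$(n,x)$ probability of $s$, and write $t=s/n$. Then

$$
m_s=\int b_x(s)\frac tx\,\mathrm d\mu,\qquad m_{s+1}=\int b_x(s)\frac{1-t}{1-x}\,\mathrm d\mu,\qquad\beta_s=\int b_x(s)\frac{\sqrt{t(1-t)}}{x(1-x)}\,\mathrm d\mu .
$$

The inequalities of Minkowski and Jensen give

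$$
\sum_sa_s\le\int\sum_sb_x(s)\sqrt{\frac t{x^2}+\frac{1-t}{(1-x)^2}}\,\mathrm d\mu\le\int\sqrt{\frac1x+\frac1{1-x}}\,\mathrm d\mu=K.
$$

By the law of large numbers, Fatou's lemma and $b_x(n/2)\to0$,

$$
\liminf_n\sum_{s\in I}(\beta_s+\beta_{n-s})\ge\int_{(\gamma,1-\gamma)}\frac{\mathrm d\mu(x)}{\sqrt{x(1-x)}}.
$$

Since $\beta_s\le a_s$, letting $\gamma\to0$ proves both claims. ∎

### A.3 Proof of Lemma 4

**Step 1: one block and one group.** Fix $\boldsymbol\theta$, and cut the run into $\lceil T/k\rceil$ blocks of at most $k$ steps. Fix a block, with initial state $W^-$ and final state $W^+$. Fix a group $P$ of size $\ell$, and let $Q=[n]\setminus P$.

For each pair $a=(r,s)$, with $r$ in the block and $s\in I$, draw an independent sample $(S_a,\xi_a)$ in advance. Let $E_a$ be the event that step $r$ requests size $s$, in which case this sample is used. Then $\sum_a\mathbb P(E_a)\le k$. Let $u_a$ be the restriction of $\boldsymbol\zeta(S_a)$ to $P$, minus its mean over $P$.

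Given $(\boldsymbol\theta,\mathbf c)$, the states at block boundaries form a Markov chain. The score of the block's samples has component $\eta^{-1}\sum_a\mathbb 1_{E_a}\xi_au_a$ on $P$. By data processing and the chain rule for Fisher information, $\eta^2\mathcal J(\boldsymbol\theta)$ is at most the sum, over blocks and groups, of

$$
X=\mathbb E\Big\|\mathbb E\Big[\sum_a\mathbb 1_{E_a}\xi_au_a\,\Big|\,W^-,W^+,\mathbf c\Big]\Big\|^2.
$$

It therefore suffices to prove

$$
X\le k\ell\big[(1+n^{-1/4})\eta^2J^*+C\epsilon\big]+CM/\epsilon. \tag{11}
$$

**Step 2: revealing the samples outside $P$.** Split each $c^{(s)}$ into the part $c_Q^{(s)}$ indexed by subsets of $Q$ and the remaining part $c_P^{(s)}$. For $a=(r,s)$, put $y_a=V_{c_Q^{(s)}}(S_a)+\eta\xi_a$. This depends on $S_a$ only through $S_a\cap Q$.

Let $\mathcal F$ be generated by $W^-$, all the $c_P^{(s)}$, and all the pairs $(S_a\cap Q,y_a)$. Given $\mathcal F$, the sets $S_a\cap P$ are independent uniform sets of known sizes, and they are independent of $(\mathbf c,\boldsymbol\xi)$. The entire run within the block is determined by $\mathcal F$, these sets and the algorithm's coins. Hence

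$$
\big(W^+,(\mathbb 1_{E_a},u_a)_a\big)\text{ is independent of }(\mathbf c,\boldsymbol\xi)\text{ given }\mathcal F. \tag{12}
$$

Define

$$
\hat u_a=\mathbb E[\mathbb 1_{E_a}u_a\mid\mathcal F,W^+],\qquad H_{aa'}=\mathbb E[\langle\hat u_a,\hat u_{a'}\rangle\mid\mathcal F].
$$

The matrix $H$ is positive semidefinite and $\mathcal F$-measurable. Condition further on $(\mathcal F,\boldsymbol\xi)$ in the definition of $X$. Jensen's inequality and (12) give

$$
X\le\mathbb E\Big\|\sum_a\xi_a\hat u_a\Big\|^2=\mathbb E\,\boldsymbol\xi^{\mathsf T}H\boldsymbol\xi. \tag{13}
$$

**Step 3: two bounds on $H$.** Given $\mathcal F$, each $u_a$ has mean zero and known norm, and $E_a$ is decided before $u_a$ is seen. Events belonging to the same step are disjoint. So the random vectors $\mathbb 1_{E_a}u_a$ are orthogonal in conditional $L^2$, and Jensen's inequality gives

$$
H\preceq\operatorname{diag}\big(\|u_a\|^2\,\mathbb P(E_a\mid\mathcal F)\big). \tag{14}
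$$

The indicators of a uniform set of fixed size are negatively associated (Joag-Dev and Proschan, 1983). With Hoeffding's lemma, this yields $\mathbb E[e^{\langle b,u_a\rangle}\mid\mathcal F]\le e^{\|b\|^2/(4\gamma)}$. By successive conditioning, the concatenated vector $(\mathbb 1_{E_a}u_a)_a$ obeys the same bound.

Let $z$ be the mean of this concatenated vector on an event of probability $p$. Jensen's inequality with $b=2\gamma z$ shows that $\gamma\|z\|^2\le\log(1/p)$. Averaging over the $2^M$ values of $W^+$, as in Barnes et al. (2020), we obtain

$$
\operatorname{tr}H\le M/\gamma. \tag{15}
$$

**Step 4: revealing a little of the noise.** Write $\boldsymbol\xi=\sqrt{1-\epsilon}\,\boldsymbol\xi'+\sqrt\epsilon\,\boldsymbol\xi''$ with independent standard Gaussian vectors. Let $\mathcal F'$ be generated by $\mathcal F$ and $\boldsymbol\xi''$, and put $\bar{\boldsymbol\xi}=\mathbb E[\boldsymbol\xi\mid\mathcal F']$. Statement (12) remains true with $(\boldsymbol\xi',\boldsymbol\xi'')$ in place of $\boldsymbol\xi$.

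The Gaussian vector $\boldsymbol\xi-\boldsymbol\xi''/\sqrt\epsilon$ is uncorrelated with $\boldsymbol\xi$, so it is independent of $\mathcal F$. Its covariance is at most $\mathrm{Id}/\epsilon$. The conditional mean predicts $\boldsymbol\xi$ at least as well as $\boldsymbol\xi''/\sqrt\epsilon$ does, in the quadratic form $H$. Thus

$$
\mathbb E(\boldsymbol\xi-\bar{\boldsymbol\xi})^{\mathsf T}H(\boldsymbol\xi-\bar{\boldsymbol\xi})\le\mathbb E\operatorname{tr}H/\epsilon.
$$

Combining this with (12)–(15) gives

$$
X\le\sum_a\mathbb E\big[\mathbb 1_{E_a}\|u_a\|^2\bar\xi_a^2\big]+\frac M{\gamma\epsilon}. \tag{16}
$$

Also by (12), $\bar\xi_a=\mathbb E[\xi_a\mid\mathcal F',\mathbb 1_{E_a}]$.

**Step 5: one sample.** Fix $a=(r,s)$ with $\mathbb P(E_a)\ge n^{-2d}$. Put $\eta'=\eta\sqrt{1-\epsilon}$ and $y'_{a'}=y_{a'}-\eta\sqrt\epsilon\,\xi''_{a'}$. Let $Z$ consist of $W^-$, all coefficients other than $c_Q^{(s)}$, and the triples $(S_{a'}\cap Q,y'_{a'},\xi''_{a'})$ for $a'\ne a$.

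We check that, conditionally on $E_a$, this is an $(M,Ck\log n)$-summary of $c_Q^{(s)}$. Condition 1 holds because $\mathbb P(E_a)\ge n^{-2d}$.

For condition 2, start from the unconditioned law of $Z$. Obtain $\nu$ by replacing $W^-$ with an independent uniform state, and each $y'_{a'}$ of size $s$ with an independent standard Gaussian. There are at most $k$ such values. Given $\mathbf c$, the state $W^-$ is independent of the block's samples. So the density with respect to $\mathsf G\otimes\nu$ is at most $2^Me^\Lambda$, where

$$
\Lambda=2d\log n+\sum_{a'\ne a\text{ of size }s}\Big(\log\frac1{\eta'}+\frac{(y'_{a'})^2}2\Big).
$$

Given $S_{a'}$, the unconditioned $y'_{a'}$ is a centered Gaussian of variance at most two. Hence $\mathbb E[(y'_{a'})^2\mid E_a]\le C\log n$, and $\mathbb E[\Lambda\mid E_a]\le Ck\log n$.

Conditionally on $E_a$, the triple $(S_a,\xi_a',\xi_a'')$ keeps its law and is independent of $(\mathbf c,Z)$. Moreover, $\mathcal F'$ is contained in the field generated by $(Z,S_a,y_a',\xi_a'')$. Jensen's inequality therefore gives

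$$
\mathbb E[\bar\xi_a^2\mid E_a]\le(1-\epsilon)\eta'^2J^*+\epsilon\le\eta^2J^*+\epsilon. \tag{17}
$$

Two small contributions to (16) remain. Both use $\|u_a\|^2\le\sum_{i\in P}\zeta_i(S_a)^2\le\ell/\gamma$.

- Indices with $\mathbb P(E_a)<n^{-2d}$ have total probability at most $kn^{1-2d}\le k\epsilon$. For them we use $\mathbb E[\mathbb 1_{E_a}\bar\xi_a^2]\le\mathbb P(E_a)$.
- By Hoeffding's inequality for sampling without replacement, the $\mathcal F$-measurable event $\|u_a\|^2>(1+n^{-1/4})\ell$ has probability at most $e^{-2\gamma^2\ell/\sqrt n}\le\epsilon$. On it, Jensen's inequality lets us replace $\bar\xi_a^2$ by $\xi_a^2$. Since $S_a$, $\xi_a$ and $E_a$ are independent, it contributes at most $\epsilon\ell\,\mathbb P(E_a)/\gamma$.

Each case contributes $O(k\ell\epsilon)$ in total. Substituting (17) into (16) proves (11). ∎

### A.4 Proof of Theorem 3

**Step 1: a random utility function.** Fix $\gamma$ small enough that the lower limit in Lemma 2 is positive. Set

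$$
\sigma_j^2=(1-\gamma)(\rho_{j-1}^2-\rho_j^2),\qquad\eta^2=(1-\gamma)\rho_d^2,\qquad h^2=\frac{\log n}T.
$$

Let $n'=\dim\mathcal L=n-\lfloor\log n\rfloor$. In an orthonormal basis of $\mathcal L$, draw the coordinates of $\boldsymbol\theta$ independently with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$. Also $\|\boldsymbol\theta\|^2\le nh^2=o(1)$.

For $|S|=s\in I$, define $U(S)$ by (2), now with one fixed independent Gaussian $\xi_S$ for each coalition. Set $U([n]\setminus S)=-U(S)$, and set $U=0$ on all other sizes. A free complement then carries no information, and a query of size $n-s$ is equivalent to a query of size $s$.

We claim that $U\in\mathcal U_\rho$ with probability $1-e^{-\Omega(n)}$. For $s\in I$, the residual $\rho_j(U,s)$ is at most the $\|\cdot\|_s$-norm of $\eta\xi_S$ plus the terms of $V_{c^{(s)}}$ of degree above $j$. By (4), this norm has mean at most $\sqrt{1-\gamma}\,\rho_j$ and Lipschitz constant $O(n^{-3/4})$. Gaussian concentration bounds it by $\rho_j$ with the stated probability. The same argument gives $\|U\|_s\le1$, and complementation preserves degrees. Finally, given $\boldsymbol\theta$, each $U(S)$ is Gaussian with variance at most one and mean at most $\sqrt n$ in absolute value. A union bound gives $\|U\|_\infty\le n$.

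**Step 2: from the semi-value to $\boldsymbol\theta$.** We have $\boldsymbol\zeta([n]\setminus S)=-\boldsymbol\zeta(S)$ and $\mathbb E_s[\langle\boldsymbol\theta,\boldsymbol\zeta\rangle\boldsymbol\zeta]=\frac n{n-1}\boldsymbol\theta$. By (1),

$$
\boldsymbol\phi(U)=b\,\boldsymbol\theta+\boldsymbol\phi_{\mathbf c}+\boldsymbol\phi_\xi,\qquad b=\frac n{n-1}\sum_{s\in I}(\beta_s+\beta_{n-s}).
$$

Here $\boldsymbol\phi_{\mathbf c}$ depends only on $\mathbf c$, and

$$
\mathbb E\|\boldsymbol\phi_\xi\|^2\le\sum_{s\in I}\frac{n(a_s+a_{n-s})^2}{\binom ns}=e^{-\Omega(n)}.
$$

Take an algorithm whose worst-case MSE on $\mathcal U_\rho$ is $\mathcal R$. Let $\hat{\boldsymbol\theta}$ be the projection of $(\hat{\boldsymbol\phi}-\boldsymbol\phi_{\mathbf c})/b$ onto the cube that supports $\boldsymbol\theta$. This estimate uses only $(W_T,\mathbf c)$, and its error is always at most two. Hence

$$
b\,\big(\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\big)^{1/2}\le\sqrt{\mathcal R}+e^{-\Omega(n)}. \tag{18}
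$$

The run can be coupled with a run in the noisy model until a coalition of size in $I$ repeats, counting complements as repeats. A repeat has probability at most $T^2/\binom n{\lceil\gamma n\rceil}=e^{-\Omega(n)}$. So (18) also holds in the noisy model.

**Step 3: the van Trees inequality.** In the noisy model, the law of $W_T$ given $\mathbf c$ is smooth in $\boldsymbol\theta$, and its support does not depend on $\boldsymbol\theta$. The van Trees inequality (Gill and Levit, 1995) gives

$$
\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge\frac{n'^2}{\mathbb E\mathcal J(\boldsymbol\theta)+n'\pi^2/h^2}. \tag{19}
$$

The second term of the denominator is $o(nT)$.

Apply Lemma 4 with $k=\lceil M/\sqrt n\rceil$ and $\epsilon=n^{-1/4}$. Then $k=o(T)$, $k\log n=o(M)$ and $M\log n/(\epsilon kn)\to0$. Theorem 1(a) gives

$$
\mathcal J(\boldsymbol\theta)\le\frac{(1+o(1))\,nT}{(1-\gamma)\Sigma_\rho(M)}.
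$$

Since $\log T=o(n)$, the exponential error in (18) is negligible. Thus

$$
\mathcal R\ge(1-o(1))(1-\gamma)\,b^2\,n\,\Sigma_\rho(M)/T.
$$

Let $\gamma\to0$ and apply Lemma 2. ∎

### A.5 Proof of Theorem 5

**Queries and space.** The batches use at most $n(\lceil\log^2n\rceil+1)N\le2T/\log n$ queries. So the total number of queries is at most $T$.

Round increments of $\hat{\boldsymbol\phi}$ to multiples of $T^{-3}$, and increments of batch averages to multiples of $n^{-4d}$. All stored numbers have magnitude $n^{O(1)}$. Hence $\hat{\boldsymbol\phi}$ takes $O(n\log T)$ bits, and an uncompressed coefficient takes $O(\log n)$ bits. Rounding moves $\hat{\boldsymbol\phi}$ by $O(\sqrt n/T^2)$ and each coefficient by at most $n^{-2d}$. Both errors are negligible below.

Step 1 uses $O(N_{j^*-1}\log n)=O(n\log n+M/\log n)$ bits. If $R=0$, everything therefore fits in $M$ bits once $C_0$ is large.

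If $R>0$, the current batch uses $O(N_{j^*}/\log n)$ bits, and the compressed batches use at most $RN_{j^*}+O(\log^3n)$ bits. Since $N_{j^*-1}\log n=o(N_{j^*}/\log n)$, the total is at most $RN_{j^*}+B=M$ once $C_1$ is large.

**The control variate.** Each $\mathcal H_j$ is invariant under permutations of the players, which act transitively on coalitions of size $s$. Its orthonormal basis therefore satisfies $\sum_le_l(S)^2=\dim\mathcal H_j$ for every $S$. As $\|U\|_s\le1$, its estimated coefficients have total mean squared error at most $\dim\mathcal H_j/N$.

The number of estimated coefficients is $O(n^d)$. It is also $O(M\log n)$, because $R>0$ implies $M>B$. So their total mean squared error is

$$
\delta=O\big(nM\log^4n/T+n^{-d}\big)=o(1). \tag{20}
$$

Compression moves an estimated batch $\hat b$ by at most $2^{-R}(\|\hat b\|+n^{-d})$. For $j^*\le d$, summing squares over the batches and using orthogonality gives

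$$
\mathbb E\|U-g_s\|_s^2\le\rho_{j^*}(U,s)^2+4^{-R}\big(\rho_{j^*-1}(U,s)^2-\rho_{j^*}(U,s)^2\big)+o(1).
$$

This also holds when $R=0$ and Step 2 is skipped.

Since $\log T=o(n)$, we have $B=o(N_{j^*})$, so $R=M/N_{j^*}-o(1)$. For $j>j^*$ we have $M/N_j=O(\log^2n/n)$. The right side is thus at most $\Sigma_{\rho(U,s)}(M)+o(1)$.

For $j^*=d+1$ the same conclusion follows from

$$
\mathbb E\|U-g_s\|_s^2\le\rho_d(U,s)^2+\delta. \tag{21}
$$

**The estimate.** Before rounding, the contribution of size $s$ is unbiased for $\mathbb E_s[U\mathbf w_s]$ given $g_s$. Different sizes use independent samples. Using $\|\mathbf w_s\|^2=na_s^2$ and $a_s^2/q_s^*=D^*q_s^*$, we obtain

$$
\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\sum_s\frac{na_s^2}{T_s}\,\mathbb E\|U-g_s\|_s^2\le(1+o(1))\frac{nD^*}T\sum_sq_s^*\,\mathbb E\|U-g_s\|_s^2. \tag{22}
$$

This proves the theorem. ∎

### A.6 Proof of Theorem 7

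For the upper bound, run Algorithm 1 with $M=\lceil N_d\log^2n\rceil$. Condition (3) holds and $j^*=d+1$. By (20), $\delta=O(n^{1-d}\log^6n)=o(n^{-d/4})$. Now apply (21) and (22).

For the lower bound, use the construction of Section A.4 with $\sigma_d^2=\frac12$, all other $\sigma_j=0$, and $\eta^2=\frac12n^{-d/4}$. Membership in $\mathcal U_\rho$ follows as before for $j<d$. For $j=d$, it suffices that the average of the $\binom ns$ variables $\xi_S^2$ is at most two, which fails with probability $e^{-\Omega(n)}$. So (18) and (19) hold.

Apply Lemma 4 with $k=\lceil n^{d/2}\rceil$ and $\epsilon=n^{-d/4}$. Since $M\le n^{1+o(1)}$,

$$
\frac1{\eta^2}\Big(\epsilon+\frac{M\log n}{\epsilon kn}\Big)\le n^{o(1)}.
$$

Theorem 1(b) gives $J^*\le C+n^{1/2-d/4+o(1)}\le n^{o(1)}$, because $d\ge2$. Hence $\mathcal J(\boldsymbol\theta)\le Tn^{1+o(1)}$. By (18) and (19), the worst-case MSE is at least $n^{1-o(1)}/T$. ∎
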